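# A Short Proof of the Performance Guarantee for Graph Clustering with Bounded Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Il'ev, Il'eva, and Navrotskaya proved that graph clustering with clusters of at most $p\ge 3$ vertices can be approximated in polynomial time within the factor $\lfloor (p-1)^2/2\rfloor+1$. We prove this by one short induction, which gives the factor $p$. No matchings, connectivity arguments, linear programs, or random choices are needed. We also give a short independent proof of the original bound for the original algorithm.

Keywords: *cluster editing, bounded cluster size, closed neighborhood, approximation algorithm, performance guarantee*

## INTRODUCTION

In graph clustering, the edges of a graph record which objects are similar. The task is to turn the graph into a disjoint union of cliques by inserting and deleting as few edges as possible. We consider the version in which no clique may have more than $p$ vertices. Our aim is a simpler proof of the approximation theorem of Il'ev, Il'eva, and Navrotskaya [8].

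The proof rests on the following alternative. Either some closed neighborhood can be made into a cluster by at most $p$ changes, or the optimum is so large that deleting every edge is already a $p$-approximation.

Section 1 fixes the notation and reviews earlier work. Section 2 proves the theorem with the guarantee $p$. Since [8] states its bound for a particular algorithm, Section 3 proves that statement too. Sections 2 and 3 are independent, and neither uses a lemma of [8].

## 1. THE PROBLEM AND KNOWN RESULTS

All graphs are finite and simple. A *cluster graph* is a disjoint union of complete graphs, whose vertex sets are its *clusters*. Let $\mathcal M^{1,p}(V)$ denote the set of cluster graphs on $V$ whose clusters have at most $p$ vertices. For $G_1=(V,E_1)$ and $G_2=(V,E_2)$, put $d(G_1,G_2)=|E_1\,\Delta\,E_2|$. The *closed neighborhood* $N[v]$ consists of $v$ and its neighbors in $G$. The graph $G-K$ is obtained from $G$ by deleting the vertices of $K$.

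**Problem $\mathbf A^{1,p}$.** For a graph $G=(V,E)$ and an integer $p\ge2$, minimize $d(G,M)$ over all $M\in\mathcal M^{1,p}(V)$.

Without the size bound, this is Correlation Clustering [2], or Cluster Editing [11]. That problem is APX-hard [5], and randomized pivoting approximates it within an expected factor of 3 [1]. For the bounded version, the main result of [8] is as follows.

**Theorem 1** [8]. *For $p\ge3$, Problem $\mathbf A^{1,p}$ has a deterministic polynomial time algorithm with performance guarantee $\lfloor (p-1)^2/2\rfloor+1$. Here $p$ may be part of the input.*

The algorithm of [8] uses bridges and maximum matchings. Its analysis builds an auxiliary cluster graph, proves three lemmas, distinguishes three cases for connected graphs, and then passes to general graphs.

Better guarantees are known by other methods. Puleo and Milenkovic [10] obtained 6 by rounding a linear program and an expected 7 by pivoting. These factors are below the bound of Theorem 1 only for $p\ge5$. Another algorithm aimed at that range appears in [12]. Il'ev, Il'eva, and Kononov [7] obtained $5/3$ for $p=3$ and $2$ for $p=4$. (We know [7] and [12] only from their abstracts.)

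Ma et al. [9] convert any $\alpha$-approximation for the unbounded problem into a $(2\alpha+1)$-approximation for the bounded one. Their reduction is short, but it requires such an algorithm, and for $\alpha>1$ it misses the bound 3 at $p=3$. They also obtain the expected factor $1.7537+\varepsilon$ from a linear program with one variable for each possible cluster. Our contribution is therefore the simplicity of the proof, and we claim no record for the guarantee.

The closest precedent for our argument is the kernelization of Cao and Chen [4] for the unbounded problem. Observation $(*)$ below and the count giving $|V|\le2k$ are theirs [4, Section 3 and Lemma 3.3]. They must also prove that their reduction preserves the optimum. We avoid that step by paying for each removed neighborhood with a single change made by the optimum, in the spirit of the local-ratio method [3]. Removing closed neighborhoods one at a time is also the basis of pivoting [1].

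## 2. AN ALGORITHM WITH PERFORMANCE GUARANTEE $p$

For $K\subseteq V$, let $c(K)$ be the number of changes needed to make $K$ a cluster. This is the number of nonadjacent pairs inside $K$ plus the number of edges with exactly one end in $K$. Call a closed neighborhood $K=N[v]$ *cheap* if
$$|K|\le p\qquad\text{and}\qquad c(K)\le p .$$

**Algorithm $B$:**

*Input:* a graph $G=(V,E)$, possibly with no vertices.

*Step 1.* If $G$ has no cheap neighborhood, return the edgeless graph on $V$.

*Step 2.* Otherwise, take any cheap neighborhood $K$, apply Algorithm $B$ to $G-K$, and return the result with $K$ added as a cluster.

*End.*

The output belongs to $\mathcal M^{1,p}(V)$. With $n=|V|$, there are at most $n+1$ calls, and each tests at most $n$ neighborhoods in time $O(n^2)$ apiece. So the running time is $O(n^4)$ regardless of $p$.

**Theorem 2.** *Let $M$ be the output of Algorithm $B$ on a graph $G=(V,E)$. Then, for every $M^*=(V,E^*)\in\mathcal M^{1,p}(V)$,*
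$$d(G,M)\le p\,d(G,M^*).$$

*Proof.* Call the pairs in $E\,\Delta\,E^*$ *edits*, and let $k=d(G,M^*)$ be their number. A vertex lying in no edit has the same neighbors in $G$ as in $M^*$. Hence:

> $(*)$ If $v$ lies in no edit, then $N[v]$ is a cluster of $M^*$, and so exactly $c(N[v])$ edits meet $N[v]$.

We use induction on $|V|$. The base $V=\varnothing$ is included in Case 1.

*Case 1: there is no cheap neighborhood.* Every cluster $C$ of $M^*$ contains at least $|C|$ of the $2k$ ends of edits. This is clear if each vertex of $C$ lies in an edit. Otherwise, by $(*)$, $C$ is a closed neighborhood met by $c(C)$ edits, and $c(C)>p\ge|C|$ because $C$ is not cheap. Summing over the clusters gives $|V|\le2k$. All degrees in $M^*$ are at most $p-1$, so
$$d(G,M)=|E|\le k+|E^*|\le k+\frac{(p-1)|V|}{2}\le pk .$$

*Case 2: the algorithm takes a cheap neighborhood $K=N[v]$.* Let $f$ be the number of edits meeting $K$. Then $c(K)\le pf$: for $f\ge1$ because $K$ is cheap, and for $f=0$ by $(*)$. The graph $M^*-K$ belongs to $\mathcal M^{1,p}(V\setminus K)$ and is at distance $k-f$ from $G-K$. By induction,
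$$d(G,M)=c(K)+d(G-K,\,M-K)\le pf+p(k-f)=pk. \qquad\square$$

*Proof of Theorem 1.* Apply Theorem 2 to an optimal $M^*$. For $p\ge3$, the integer $p-1$ is at most $(p-1)^2/2$, so $p\le\lfloor (p-1)^2/2\rfloor+1$. $\square$

The two guarantees agree at $p=3$, and that of Theorem 2 is smaller for all $p\ge4$.

**Corollary.** *For each fixed $p\ge3$, Problem $\mathbf A^{1,p}$ is in APX.*

**Remark.** The guarantee of Algorithm $B$ is attained for every $p\ge2$. Join two copies of $K_p$ by a perfect matching. Every closed neighborhood has $p+1$ vertices, so the algorithm deletes all $p^2$ edges. Deleting the $p$ joining edges would suffice.

## 3. THE ALGORITHM BASED ON BRIDGES AND MATCHINGS

The proof of Theorem 1 is complete. We now show that its bound holds for the algorithm of [8], which is the exact statement of [8, Theorem 6]. The ideas of pairing vertices inside clusters and counting components come from [8]. Counting only the clusters with at least three vertices reduces the case analysis to one comparison.

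**Algorithm $A_2$** [8]:

*Input:* a graph $G$.

*Step 1.* For each connected component $H$, form two spanning subgraphs: $M_1$, by deleting all bridges of $H$, and $M_2$, by keeping only a maximum matching of $H$.

*Step 2.* Choose $M_1$ if it is a feasible solution for $H$ and $d(H,M_1)\le d(H,M_2)$. Otherwise choose $M_2$. Return the union of the chosen graphs.

*End.*

The running time is polynomial, since a maximum matching of any graph can be found in polynomial time [6].

**Theorem 3.** *Let $p\ge2$ and $q=\lfloor (p-1)^2/2\rfloor$, and let $M$ be the output of Algorithm $A_2$ on a graph $G=(V,E)$. Then, for every $M^*=(V,E^*)\in\mathcal M^{1,p}(V)$,*
$$d(G,M)\le(q+1)\,d(G,M^*).$$

*Proof.* Again call the $k=d(G,M^*)$ pairs in $E\,\Delta\,E^*$ edits. Restricting $M^*$ to the components of $G$ gives feasible solutions with disjoint sets of edits, so we may assume that $G$ is connected. Let $t$ be the number of clusters of $M^*$ with at least three vertices.

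*Case 1: $t\le k$.* Let $P$ be a maximum matching of $M^*$. In a cluster of size $s$, it omits $\binom s2-\lfloor s/2\rfloor=\lfloor (s-1)^2/2\rfloor$ edges. This number is at most $q$, and it is zero for $s\le2$. Since $P\cap E$ is a matching of $G$,
$$d(G,M)\le d(G,M_2)\le|E\setminus P|\le|E\setminus E^*|+|E^*\setminus P|\le k+qt\le(q+1)k .$$

*Case 2: $t>k$.* Performed in any order, the $k$ edits raise the number of components from 1 to at least $t\ge k+1$. An edit adds at most one component. Hence every edit adds one, and $M^*$ has exactly $t$ clusters. Any edit can be performed first, so each is the deletion of a bridge of $G$. Every other edge of $G$ lies in a triangle, because all clusters have at least three vertices. Thus $M_1=M^*$, and $d(G,M)\le k$. $\square$
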